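# A probability inequality for widely orthant dependent sums, asymptotically exact for a common bounded marginal, and its application to non-parametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be a sum of centered widely orthant dependent (WOD) random variables with dominant coefficient $g$ and finite exponential moments. We prove a non-asymptotic inequality for $\mathbb P(S_n\ge x)$ which subtracts an explicit term from the Chernoff bound $ge^{-I(x)}$. For a common bounded non-degenerate marginal it is asymptotically attained: both the bound and the largest possible value of $\mathbb P(S_n\ge x)$ equal $(1+o(1))g\kappa e^{-I(x)}$, with an explicit $\kappa<1$. This holds for all $g=g_n\ge1$ with $ge^{-I(x)}\to0$, provided that $x/\sqrt n\to\infty$, that $x/n$ stays away from the right endpoint of the marginal, and that $x$ is a lattice point in the lattice case. We apply the results to weighted and nearest neighbor regression estimators with bounded errors.

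**2020 Mathematics Subject Classification:** Primary 60E15; Secondary 60F10, 62G08.

**Key words and phrases:** widely orthant dependence, probability inequality, sharp large deviations, non-parametric regression.

## 1. INTRODUCTION

The accuracy of a linear smoother depends on the tail of a weighted sum of errors. In the fixed design model

$$Z_{n,k}=R(t_{n,k})+e_{n,k},\qquad 1\le k\le n,\tag{1.1}$$

the unknown value $R(t)$ is estimated, with deterministic weights $P_{n,k}(t)$, by

$$R_n(t)=\sum_{k=1}^nP_{n,k}(t)Z_{n,k}.\tag{1.2}$$

We allow the errors to be dependent in the sense of Wang, Wang and Gao [14]. Random variables $T_1,\dots,T_n$ are *WOD* with *dominant coefficient* $g\ge1$ if, for all real $t_k$,

$$\mathbb P\Big(\bigcap_k\{T_k>t_k\}\Big)\le g\prod_k\mathbb P(T_k>t_k),\qquad \mathbb P\Big(\bigcap_k\{T_k\le t_k\}\Big)\le g\prod_k\mathbb P(T_k\le t_k).\tag{1.3}$$

The case $g=1$ is negative orthant dependence. Write $S_n=\sum_kT_k$.

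For centered variables with $|T_k|\le\Delta$ and for $1<p\le2$, Cherifi, Abdelhak, Benaissa and Mechab [5, Theorem 3.1] state that

$$\mathbb P(|S_n|>x)\le2g\exp\Big\{-C_p\Big(\frac{x^p}{eA_p}\Big)^{1/(p-1)}\Big\},\tag{1.4}$$

where $A_p=\sum_k\mathbb E|T_k|^p$ and $C_p=p^{-1/(p-1)}-p^{-p/(p-1)}$. This needs a restriction on $x$; see Remark 3.1. A Bernstein inequality was proved in [12], and further tail inequalities can be found in [3, 4].

The standard tool in this area is the bound $\mathbb Ee^{\lambda S_n}\le ge^{\Lambda(\lambda)}$ from [14], where $\Lambda(\lambda)=\sum_k\log\mathbb Ee^{\lambda T_k}$. Combined with Markov's inequality, it gives at best

$$\mathbb P(S_n\ge x)\le ge^{-I(x)},\qquad I(x)=\sup_{\lambda>0}\{\lambda x-\Lambda(\lambda)\}.\tag{1.5}$$

For independent variables, (1.5) overestimates large deviation probabilities by a factor of order $\sqrt n$ [1], and inequalities recovering such a factor are known [9, 13]. For Bernoulli variables, the factorial moment bound of Schmidt, Siegel and Srinivasan [11] improves (1.5) and uses only orthant probabilities. It is the closest predecessor of our inequality. Precise tail asymptotics for WOD sums are known for heavy-tailed marginals [6], but we know of none for the worst case with a general bounded marginal.

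We first improve (1.5) for arbitrary centered marginals with finite exponential moments (Theorem 3.1). For bounded marginals we then evaluate the gain asymptotically (Theorem 3.2). For a common bounded marginal, at moderate and large deviation levels where (1.5) tends to zero, we construct WOD vectors that attain the new bound up to a factor $1+o(1)$ (Theorem 3.3). Section 2 states the lemmas, Section 3 the main results, and Sections 4 and 5 the applications. The proofs are in the appendix.

## 2. LEMMAS

The first two lemmas lead to the inequality, and the other three to its optimality. Inequalities between vectors are coordinatewise. The letters $c,C$ denote positive constants independent of $n$.

Call $H$ an *orthant mixture* if $H(y)=\int\mathbb I(y>t(\omega))\,\varrho(d\omega)$ for a $\sigma$-finite positive measure $\varrho$ and a measurable map $t$ into $\mathbb R^n$. Tonelli's theorem and (1.3) give the following standard fact (compare [10]).

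**LEMMA 2.1.** *Let $T$ be WOD with coefficient $g$, and let $T^*$ have independent coordinates with the same marginals. Then $\mathbb EH(T)\le g\,\mathbb EH(T^*)$ for every orthant mixture $H$.*

The next lemma follows by multiplying densities.

**LEMMA 2.2.** *Let $T$ have law $F$, let $\lambda>0$, and suppose $\mathbb Ee^{\lambda T}<\infty$. Let $X$ have law $e^{\lambda y}F(dy)/\mathbb Ee^{\lambda T}$, let $\xi$ be an independent standard exponential variable, and put $\tau=X-\xi/\lambda$. Then $(X,\tau)$ has law*

$$\lambda e^{\lambda t}\,\mathbb I(y>t)\,F(dy)\,dt\big/\mathbb Ee^{\lambda T}.$$

*In particular, the law of $X$ given $\tau=t$ is the law of $T$ given $T>t$.*

We need the classical local limit theorems for triangular arrays.

**LEMMA 2.3.** *Let $\Sigma_n$ be a sum of $n$ independent variables bounded by a fixed $\Delta$. Let it have mean $\mu_n$, variance $v_n\ge cn$ and characteristic function $\psi_n$. Let $x_n\in\mathbb R$, $\theta_n\to\theta_0\in[0,\infty)$ and $\theta_n\sqrt n\to\infty$. Then, for every smooth compactly supported $\varphi$,*

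$$\theta_n\sqrt{2\pi v_n}\;\mathbb E\varphi(\theta_n(\Sigma_n-x_n))=e^{-(x_n-\mu_n)^2/(2v_n)}\int\varphi\,d\ell+o(1)$$

*in each of the following cases:*

(i) *$\theta_0=0$, and $\ell$ is Lebesgue measure;*

(ii) *$\theta_0>0$, $\sqrt n\,\psi_n\to0$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$, and $\ell$ is Lebesgue measure;*

(iii) *$\theta_0>0$, $\Sigma_n-x_n\in h\mathbb Z$, $\sqrt n\,\psi_n\to0$ uniformly on compact subsets of $[-\pi/h,\pi/h]\setminus\{0\}$, and $\ell$ has mass $\theta_0h$ at each point of $\theta_0h\mathbb Z$.*

An *orthant* of $[0,1]^n$ is a product $A=\prod_kA_k$ of intervals of positive length, all of the form $(t_k,1]$ (an upper orthant) or all of the form $[0,t_k]$ (a lower orthant). Write $|\cdot|$ for Lebesgue measure, and put

$$d_k=1-|A_k|,\qquad D=\sum_kd_k,\qquad w=w(A)=\frac1n\sum_{i<j}d_id_j .$$

Since $0\le d_k\le1$,

$$D^2-D\le2nw\le D^2,\qquad D\le1+\sqrt{2nw}.\tag{2.1}$$

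Let $L$ be the law of $((\Pi(k)-U_k)/n)_{k\le n}$, where $\Pi$ is a uniform permutation of $\{1,\dots,n\}$, the $U_k$ are uniform on $[0,1]$, and all are independent. This is the Latin hypercube law of [8]. Its marginals are uniform.

**LEMMA 2.4.** *If $n\ge13$, then $L(A)\le|A|e^{-w(A)/8}$ for every orthant $A$.*

The last lemma completes a measure of small mass to a WOD law with exactly uniform marginals.

**LEMMA 2.5.** *Let $0<\varepsilon<1$ and $g=g_n\ge1$. For each $n$, let $\nu$ be an absolutely continuous measure on $[0,1]^n$ of total mass $u=u_n\to0$, whose marginals $\nu_k$ have densities $f_k$. Assume:*

(C1) *$\nu(A)\le(1-\varepsilon)g|A|$ for all orthants $A$;*

(C2) *$|f_k-u|\le\gamma/\sqrt n$ for all $k$, where $\gamma=\gamma_n=o(\sqrt n)$;*

(C3) *either $g\to\infty$ and $\gamma^2=o(\log g)$, or $\gamma\to0$ and, for every fixed $W$, uniformly over orthants with $w(A)\le W$,*

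$$\frac{\nu(A)}{|A|}\le u+\sum_k\Big(\frac{\nu_k(A_k)}{|A_k|}-u\Big)+o(1)\,w(A).\tag{2.2}$$

*Then for large $n$ there is a probability measure $Q\ge\nu$ with uniform marginals such that $Q(A)\le g|A|$ for all orthants $A$.*

## 3. PROBABILITY INEQUALITY FOR WIDELY ORTHANT DEPENDENT RANDOM VARIABLES

Let $T_1,\dots,T_n$ be centered, and suppose that $\lambda_0=\sup\{\lambda:\Lambda(\lambda)<\infty\}>0$. Put

$$m_k(t)=\mathbb E(T_k\mid T_k>t),$$

with $m_k(t)=t$ when $\mathbb P(T_k>t)=0$. Each $m_k$ is non-decreasing. For $0<\lambda<\lambda_0$, let $(X_k,\tau_k)$ be independent pairs built from the laws of the $T_k$ as in Lemma 2.2, and set

$$M_\lambda=\sum_km_k(\tau_k)=\mathbb E\Big(\sum_kX_k\,\Big|\,\tau_1,\dots,\tau_n\Big).\tag{3.1}$$

Thus $M_\lambda$ is a sum of independent variables, its law depends only on the marginals, and $\mathbb EM_\lambda=\Lambda'(\lambda)$.

**THEOREM 3.1.** *Let $T_1,\dots,T_n$ be centered and WOD with coefficient $g$, and let $\lambda_0>0$. For $x>0$ and $0<\theta<\lambda_0$, put*

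$$B(x)=e^{\Lambda(\theta)-\theta x}-\int_0^\theta e^{\Lambda(\lambda)-\lambda x}\,\mathbb E(M_\lambda-x)_+\,d\lambda-\int_\theta^{\lambda_0}e^{\Lambda(\lambda)-\lambda x}\,\mathbb E(x-M_\lambda)_+\,d\lambda .\tag{3.2}$$

*Then $B(x)$ does not depend on $\theta$, and*

$$\mathbb P(S_n\ge x)\le gB(x)\le ge^{-I(x)}.\tag{3.3}$$

*The second inequality is strict whenever $\Lambda'(\theta)=x$ has a solution in $(0,\lambda_0)$.*

A check accent will denote the same quantities for $-T_1,\dots,-T_n$. If these variables also satisfy the moment hypothesis, then $\mathbb P(|S_n|\ge x)\le g\{B(x)+\check B(x)\}$.

From now on, except in the proof of Theorem 3.1, $\theta$ is the solution of $\Lambda'(\theta)=x$. With the pairs $(X_k,\tau_k)$ taken at $\lambda=\theta$, define $\sigma,\kappa\ge0$ by

$$\sigma^2=\Lambda''(\theta),\qquad\kappa^2=\frac1{\sigma^2}\sum_k\mathbb E\operatorname{Var}(X_k\mid\tau_k)=1-\frac{\operatorname{Var}M_\theta}{\sigma^2}.\tag{3.4}$$

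**THEOREM 3.2.** *Let the centered marginals and the level $x>0$ depend on $n$, with $|T_k|\le\Delta=\Delta_n$. If $\theta$ exists, $\Delta/\sigma\to0$ and $\theta\sigma\to\infty$, then*

$$B(x)\le(\kappa+o(1))e^{-I(x)}.$$

*Moreover, $\kappa\le(1+\theta^2\sigma^2/n)^{-1/2}$.*

Now fix a centered non-degenerate law $F$ with bounded support and right endpoint $r_F$. Let $\mathcal W_n(F,g)$ be the set of laws on $\mathbb R^n$ that satisfy (1.3) and have all marginals equal to $F$. Call $(x_n)$ *admissible for $F$* if

$$x_n/\sqrt n\to\infty,\qquad\limsup_n x_n/n<r_F,$$

and, when $F$ is carried by a lattice $a+h\mathbb Z$ with maximal span $h$, also $x_n\in na+h\mathbb Z$. The last condition loses nothing, since $S_n$ then takes values in $na+h\mathbb Z$.

**THEOREM 3.3.** *Let $F$ be as above, let $(x_n)$ be admissible, and let $g_n\ge1$ satisfy $g_ne^{-I(x_n)}\to0$. Then*

$$\sup_{\mathcal W_n(F,g_n)}\mathbb P(S_n\ge x_n)\sim g_nB(x_n)\sim g_n\kappa\,e^{-I(x_n)}.\tag{3.5}$$

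*If also $(x_n')$ is admissible for the reflected law and $g_ne^{-\check I(x_n')}\to0$, then*

$$\sup_{\mathcal W_n(F,g_n)}\mathbb P(S_n\ge x_n\text{ or }S_n\le-x_n')\sim g_n\{B(x_n)+\check B(x_n')\}.\tag{3.6}$$

*The index $n$ may run through any infinite set of positive integers.*

**REMARK 3.1.** The proof of (1.4) in [5] uses the restriction $x\le peA_p(2\Delta)^{1-p}$, which is absent from the statement. In that range, (1.4) follows from (3.3). Without a restriction, (1.4) is false even for independent variables.

**REMARK 3.2.** Let $T_k+\alpha$ be Bernoulli with parameter $\alpha$, and let $x=l-n\alpha$ for an integer $l\in(n\alpha,n)$. With $j=\lceil x/(1-\alpha)\rceil$,

$$B(x)=\alpha^j\binom nj\Big/\binom lj,\qquad\kappa=\sqrt{n\alpha/l}.$$

So Theorem 3.1 extends the Bernoulli bound of [11] to general marginals. The example also shows that $\kappa$ can be arbitrarily small.

**REMARK 3.3.** For non-lattice $F$ and fixed $x/n\in(0,r_F)$, the independent tail is asymptotic to $e^{-I(x)}/(\theta\sigma\sqrt{2\pi})$ by [1]. By (3.5), the worst negatively orthant dependent tail is larger by the asymptotic factor $\kappa\theta\sigma\sqrt{2\pi}$, which has order $\sqrt n$.

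## 4. CONVERGENCE OF THE NON-PARAMETRIC REGRESSION ESTIMATOR

We return to (1.1) and (1.2). Fix $t$, let $\beta_n=\mathbb ER_n(t)-R(t)$ be the bias, and assume:

(A1) The errors $e_{n,1},\dots,e_{n,n}$ are WOD with coefficient $g(n)$ and have a fixed centered, bounded, non-degenerate law $F$.

(A2) The weights are non-negative and sum to one. For some $N=N_n\to\infty$, at most $N$ of them are non-zero and each is at most $C/N$.

(A3) $\beta_n\to0$.

**THEOREM 4.1.** *Assume (A1)–(A3), and let $0<\epsilon<r_F$. Compute $B$, $I$ and $\kappa=\kappa_n$ for $T_k=P_{n,k}(t)e_{n,k}$ at the level $\epsilon-\beta_n$. Then, for large $n$,*

$$\mathbb P(R_n(t)-R(t)\ge\epsilon)\le g(n)B(\epsilon-\beta_n)\le(\kappa_n+o(1))\,g(n)e^{-I(\epsilon-\beta_n)},$$

*and $\limsup_n\kappa_n<1$. If $\log(ng(n))=o(N)$, then $R_n(t)\to R(t)$ almost surely.*

The last assertion already follows from (1.5). The gain from Section 3 is the factor $\kappa_n$.

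## 5. APPLICATION TO THE NEAREST NEIGHBOR ESTIMATOR

Let $t_{n,k}=k/n$ and $t\in[0,1]$. Let $R_n^{\rm nn}(t)$ be the average of the responses at the $N$ design points closest to $t$, with ties resolved by the smaller index. Let $J$ be the Cramér rate function of $F$, and let $\kappa_F(\epsilon)$ be the value of $\kappa$ for one variable with law $F$ at the level $\epsilon$.

**THEOREM 5.1.** *Let $F$ be centered, bounded and non-lattice, and let $0<\epsilon<r_F$. Suppose that $R$ is continuous at $t$, $N\to\infty$, $N/n\to0$, $g(n)\ge1$ and $g(n)e^{-NJ(\epsilon-\beta_n)}\to0$. Then, with the supremum over all error laws in $\mathcal W_n(F,g(n))$,*

$$\sup\mathbb P(R_n^{\rm nn}(t)-R(t)\ge\epsilon)\sim g(n)\,\kappa_F(\epsilon)\,e^{-NJ(\epsilon-\beta_n)}.$$

**5.1. Numerical illustration.** Table 1 evaluates the formulas of Remark 3.2 for $100$ centered Bernoulli errors and $g=1$. For comparison, the one-sided form of (1.4) with $p=2$ gives $0.23$ in the first row.

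TABLE 1. The event of at least $l$ successes among 100

| $\alpha$ | $l$ | Chernoff bound $e^{-I}$ | Bound $B$ | Approximation $\kappa e^{-I}$ |
|---|---|---|---|---|
| 0.5 | 70 | $2.67\cdot10^{-4}$ | $2.26\cdot10^{-4}$ | $2.26\cdot10^{-4}$ |
| 0.05 | 20 | $8.50\cdot10^{-7}$ | $4.24\cdot10^{-7}$ | $4.25\cdot10^{-7}$ |

## 6. CONCLUSION

Inequality (3.3) improves the Chernoff bound for centered WOD variables with finite exponential moments, and so improves (1.4) in the range where its proof applies. Under the hypotheses of Theorem 3.3, no inequality depending only on the marginal and the dominant coefficient can be asymptotically smaller, even by a constant factor. We have not proved exactness for unequal or unbounded marginals, or when $ge^{-I(x)}$ does not tend to zero.

## 7. APPENDIX

**7.1. Proof of Lemma 2.3.** In case (i), the function $\varphi(\theta_n(\cdot-x_n))$ has total variation independent of $n$. By the Berry–Esseen theorem, replacing $\Sigma_n$ by a normal variable with the same mean and variance changes the left side by $O(\theta_n)$. For the normal variable, the claim follows from $\theta_n\sqrt{v_n}\to\infty$.

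In the other cases, symmetrization and the inequality $\cos s\le1-s^2/4$ for $|s|\le2$ give $|\psi_n(s)|\le e^{-v_ns^2/4}$ for $|s|\le1/\Delta$. The central limit theorem, dominated convergence and the hypothesis on $\psi_n$ yield

$$\sqrt{v_n}\int_{-K}^K\big|\psi_n(s)-e^{i\mu_ns-v_ns^2/2}\big|\,ds\to0,$$

for every $K$ in case (ii) and for $K=\pi/h$ in case (iii). Fourier inversion now proves (iii).

For (ii), pass to a subsequence on which $e^{-(x_n-\mu_n)^2/(2v_n)}\to c_0$. Consider the measures $\sqrt{2\pi v_n}\,\mathbb P(\Sigma_n-x_n\in\cdot)$. By inversion, their integrals of any continuous integrable function with compactly supported Fourier transform tend to $c_0$ times its Lebesgue integral. Multiply the measures by one strictly positive function of this kind and apply Lévy's continuity theorem, as in [2, Chapter 10]. This gives vague convergence to $c_0$ times Lebesgue measure, which proves (ii). ∎

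**7.2. Proof of Lemma 2.4.** By symmetry, take $A=\prod_k[0,s_k]$ with $s_k=1-d_k$. Suppose first that all $ns_k$ are integers, and order them so that $s_1\le\dots\le s_n$. Counting permutations gives

$$\frac{L(A)}{|A|}=\prod_k\frac{(ns_k-k+1)_+}{s_k(n-k+1)}=\prod_k\Big(1-\frac{(k-1)d_k}{s_k(n-k+1)}\Big)_+\le\exp\Big\{-\frac1n\sum_k(k-1)d_k\Big\}\le e^{-w}.$$

In general, $L(A)$ is affine in each $s_k$ between consecutive multiples of $1/n$. Round the $s_k$ independently to adjacent multiples $\tilde s_k$, with $\mathbb E\tilde s_k=s_k$. Then

$$L(A)\le\mathbb E\Big(e^{-\tilde w}\prod_k\tilde s_k\Big)=|A|\,\hat{\mathbb E}e^{-\tilde w},$$

where $\hat{\mathbb E}$ uses the density $\prod_k(\tilde s_k/s_k)$, under which the roundings remain independent. We have $\operatorname{Var}\tilde s_k\le\min(s_k,d_k)/n\le2s_kd_k/n$, so

$$\hat{\mathbb E}\tilde d_k=d_k-\operatorname{Var}(\tilde s_k)/s_k\ge d_k/2.$$

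Hence $\hat{\mathbb E}\tilde w\ge w/4$. Also $|\tilde D-D|\le1$.

If $D\ge4$, then (2.1) gives $2n\tilde w\ge(D-1)(D-2)\ge3D^2/8$, so $\tilde w\ge3w/8$. If $D<4$, then $\tilde w\le25/(2n)\le1$, so $\hat{\mathbb E}e^{-\tilde w}\le1-\hat{\mathbb E}\tilde w/2\le e^{-w/8}$. ∎

**7.3. Proof of Lemma 2.5.** Put $\eta=\gamma/\sqrt n$, and take $n\ge13$ so large that $u\le1/2$ and $\eta\le1/4$. Let $G_k$ be the probability measure with density $(1-f_k)/(1-u)$. This density lies in $[1-2\eta,1+2\eta]$. Let $Q^0$ be the image of $L$ under the quantile maps of $G_1,\dots,G_n$. Then

$$Q=\nu+(1-u)Q^0$$

is a probability measure with uniform marginals.

Fix an orthant and write $G_k(A_k)=(1+a_k)|A_k|$. We have $G_k(A_k^c)\ge d_k/2$ and

$$|a_k|\le2\eta\min(d_k,1-d_k)/(1-d_k)\le4\eta d_k.$$

Lemma 2.4 and (2.1) give

$$\frac{Q^0(A)}{|A|}\le e^{-w/32}\prod_k(1+a_k)\le\exp\{1+6\gamma\sqrt w-w/32\}.\tag{7.1}$$

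Under the first alternative in (C3), the right side is at most $e^{1+288\gamma^2}=o(g)$, and (C1) finishes the proof.

Under the second alternative, choose $W$ so that the right side of (7.1) is at most $\varepsilon$ when $w>W$ and $\gamma\le1$. For such orthants, (C1) gives $Q(A)\le g|A|$.

For $w\le W$ we have, uniformly, $\sum_k|a_k|=o(1)$ and $\sum_{i<j}|a_ia_j|\le16\gamma^2w$. Therefore

$$\Big|\prod_k(1+a_k)-1-\sum_ka_k\Big|\le e^{\sum_k|a_k|}\sum_{i<j}|a_ia_j|=o(1)w.$$

Also $e^{-w/32}\le1-c_Ww$ on $[0,W]$ for some $c_W>0$. Hence

$$Q^0(A)/|A|\le1+\sum_ka_k-(c_W-o(1))w.$$

Multiply by $1-u$ and add (2.2). The linear terms cancel, because $\nu_k(A_k)/|A_k|-u=-(1-u)a_k$. Thus $Q(A)/|A|\le1-(c_W-o(1))w\le1$ for large $n$. ∎

**7.4. Proof of Theorem 3.1.** We construct an orthant mixture that majorizes the indicator of $\{\sum_ky_k\ge x\}$. For $t,y\in\mathbb R^n$, put

$$\chi(t)=\mathbb I\Big(\sum_km_k(t_k)\ge x\Big),\qquad G(\lambda,y)=\mathbb E\chi(y-\xi/\lambda),\qquad s=\sum_ky_k,$$

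where $\xi$ has independent standard exponential coordinates. The function $\chi$ is non-decreasing in each coordinate. We have

$$e^{\lambda s}G(\lambda,y)=\int\chi(t)\,\lambda^ne^{\lambda\sum_jt_j}\,\mathbb I(y>t)\,dt.$$

So $e^{\lambda s}G$ is an orthant mixture. Replacing $\chi$ by $1-\chi$ shows the same for $e^{\lambda s}(1-G)$.

For a bounded measurable function $\varphi$ of one variable,

$$\frac{\partial}{\partial\lambda}\int_{-\infty}^a\varphi(t)\lambda e^{-\lambda(a-t)}dt=\iint_{t<t'<a}\{\varphi(t')-\varphi(t)\}\,\lambda e^{-\lambda(a-t)}\,dt'\,dt,$$

since both sides equal $\int_{-\infty}^a\varphi(t)\{1-\lambda(a-t)\}e^{-\lambda(a-t)}dt$. The function $G$ is continuously differentiable in $\lambda$, by differentiation of the exponential densities. Applying the identity in each coordinate gives

$$e^{\lambda s}\partial_\lambda G(\lambda,y)=\sum_k\int_{\mathbb R^n}\int_0^\infty\{\chi(t+r\mathbf e_k)-\chi(t)\}\,\lambda^ne^{\lambda\sum_jt_j}\,\mathbb I(y>t+r\mathbf e_k)\,dr\,dt,$$

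where $\mathbf e_k$ is the $k$th unit vector. Since $\chi$ is non-decreasing, this is also an orthant mixture.

Fix $0<\lambda_1<\theta<\lambda_2<\lambda_0$ and define the orthant mixture

$$H(y)=e^{\lambda_1(s-x)}G(\lambda_1,y)+\int_{\lambda_1}^{\lambda_2}e^{\lambda(s-x)}\partial_\lambda G(\lambda,y)\,d\lambda+e^{\lambda_2(s-x)}\{1-G(\lambda_2,y)\}.\tag{7.2}$$

Without the exponential factors, the three terms sum to one. Since $G$, $\partial_\lambda G$ and $1-G$ are non-negative, $H(y)\ge1$ when $s\ge x$. By Lemma 2.1,

$$\mathbb P(S_n\ge x)\le\mathbb EH(T)\le g\,\mathbb EH(T^*).\tag{7.3}$$

Integrate by parts, using the primitive $G$ on $[\lambda_1,\theta]$ and $G-1$ on $[\theta,\lambda_2]$:

$$H(y)=e^{\theta(s-x)}-\int_{\lambda_1}^\theta(s-x)e^{\lambda(s-x)}G\,d\lambda-\int_\theta^{\lambda_2}(x-s)e^{\lambda(s-x)}(1-G)\,d\lambda.$$

Put $y=T^*$ and take expectations. Fubini's theorem applies because $\lambda_2<\lambda_0$. By (3.1), the first integrand has expectation

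$$e^{\Lambda(\lambda)-\lambda x}\,\mathbb E\Big[\Big(\sum_kX_k-x\Big)\chi(\tau)\Big]=e^{\Lambda(\lambda)-\lambda x}\,\mathbb E(M_\lambda-x)_+.$$

In the same way, the second has expectation $e^{\Lambda(\lambda)-\lambda x}\mathbb E(x-M_\lambda)_+$. Let $\lambda_1\downarrow0$ and $\lambda_2\uparrow\lambda_0$ in (7.3). By monotone convergence, the integrals in (3.2) are finite and $\mathbb P(S_n\ge x)\le gB(x)$.

The identity $\mathbb E(M_\lambda-x)_+-\mathbb E(x-M_\lambda)_+=\Lambda'(\lambda)-x$ shows that (3.2) does not depend on $\theta$. Dropping the integrals and minimizing over $\theta$ gives $B(x)\le e^{-I(x)}$.

Finally, suppose $\Lambda'(\theta)=x>0$. Then some $T_k$ is non-degenerate, and for that index $m_k(-\infty)=0<m_k(0)$. So $M_\theta$ is non-degenerate with mean $x$, and $\mathbb P(M_\theta>x)>0$. The laws of $\tau$ for different $\lambda$ are equivalent, so the first integral in (3.2) is positive. ∎

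**7.5. Proof of Theorem 3.2.** Passing to a subsequence, assume that $1-\kappa^2\to v\in[0,1]$. Fix $\delta\in\mathbb R$ and put $\lambda=\theta+\delta/\sigma$, so that $\lambda/\theta\to1$. Since $|\Lambda'''|\le2\Delta\Lambda''$, we have $\Lambda''\sim\sigma^2$ uniformly between $\theta$ and $\lambda$. Hence

$$\Lambda(\lambda)-\lambda x+I(x)\to\delta^2/2,\qquad(\mathbb EM_\lambda-x)/\sigma\to\delta.$$

The variable $m_k(\tau_k)$ is a function of $\max(\tau_k,-2\Delta)$. By Lemma 2.2, the latter has an atom of mass $e^{-2\lambda\Delta}/\mathbb Ee^{\lambda T_k}$ at $-2\Delta$, and density $\lambda e^{\lambda t}\mathbb P(T_k>t)/\mathbb Ee^{\lambda T_k}$ on $(-2\Delta,\Delta)$. The likelihood ratio of these laws at $\lambda$ and $\theta$ is $1+o(1)$, uniformly in $k$ and $t$. Therefore $\operatorname{Var}M_\lambda=(1+o(1))\operatorname{Var}M_\theta$.

The summands of $M_\lambda$ are bounded by $\Delta=o(\sigma)$. So $(M_\lambda-x)/\sigma$ converges in law to $\delta+\sqrt v\,Y$, with $Y$ standard normal. Substitute $\lambda=\theta+\delta/\sigma$ in (3.2). Fatou's lemma, applied to the expectations and to the integral, gives

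$$\liminf_n\{1-e^{I(x)}B(x)\}\ge2\int_0^\infty e^{\delta^2/2}\,\mathbb E(\sqrt v\,Y-\delta)_+\,d\delta.$$

Expanding the exponential, we find that the right side equals

$$\sum_{j\ge0}\frac{v^{j+1}\,\mathbb EY^{2j+2}}{2^jj!\,(2j+1)(2j+2)}=\sum_{j\ge0}\frac{(2j-1)!!}{2^{j+1}(j+1)!}\,v^{j+1}=1-\sqrt{1-v}.$$

This proves the first claim.

For the second, let $\sigma_k^2=\operatorname{Var}X_k$. The best affine predictor of $X_k$ from $\tau_k$ has mean squared error $\sigma_k^2/(1+\theta^2\sigma_k^2)$, which therefore bounds $\mathbb E\operatorname{Var}(X_k\mid\tau_k)$. Sum over $k$ and use the concavity of $r\mapsto r/(1+\theta^2r)$. ∎

**7.6. Proof of Theorem 3.3.** We drop the index $n$, write $I=I(x)$, and let $F$ be carried by $[-\Delta,\Delta]$. By admissibility, $\theta$ is bounded. The variance of the tilted law is bounded and bounded away from zero on bounded sets of tilts. With $z=\theta\sqrt n$, it follows that

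$$z\to\infty,\qquad x\asymp z\sqrt n,\qquad I\asymp z^2,\qquad\sigma^2\asymp n.$$

Put $V=\kappa^2\sigma^2$. The event $\{\tau_k<-\Delta\}$ has probability at least $e^{-2\theta\Delta}$, and on it the conditional law of $X_k$ is $F$. Hence

$$ne^{-2\theta\Delta}\operatorname{Var}F\le V\le\sigma^2,\tag{7.4}$$

and $\kappa$ is bounded away from zero. By Theorems 3.1 and 3.2, the supremum in (3.5) is at most $gB(x)\le(1+o(1))g\kappa e^{-I}$.

It remains to prove the matching lower bound. Fix $0<\varepsilon<1/2$. Passing to subsequences, we may assume that $\theta\to\theta_0$, and that $g$ is bounded or tends to infinity. We use case (i) of Lemma 2.3 if $\theta_0=0$. If $\theta_0>0$, we use case (ii) for non-lattice $F$ and case (iii) for lattice $F$.

*Step 1: a measure on the tail event.* Let $q$ be the quantile function of $F$, extended by continuity to $0$ and $1$. Let $U_k$ be the coordinates on $[0,1]^n$, and put $S=\sum_kq(U_k)$. Write $\mathbb P_0$ for Lebesgue measure and $\mathbb P_\theta=e^{\theta S-\Lambda(\theta)}\mathbb P_0$. Let $K_\theta$ be the distribution function of $U_1$ under $\mathbb P_\theta$.

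If $\theta_0=0$, let $\mathcal T$ be the whole cube. Otherwise let

$$\mathcal T=\Big\{\sup_r\Big|\frac1n\sum_k\mathbb I(U_k\le r)-K_\theta(r)\Big|\le n^{-1/4}\Big\}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality [7] gives $\mathbb P_\theta(\mathcal T^c)\le2e^{-2\sqrt n}$.

Choose a smooth $b\ge0$ with $\int b\,d\ell=1$. Take it supported in $[0,\varepsilon]$ in cases (i) and (ii), and in $[-\theta_0h/2,\theta_0h/2]$ in case (iii). Let $\nu$ have Lebesgue density

$$f=(1-2\varepsilon)\,g\,\theta\sqrt{2\pi V}\;b(\theta(S-x))\,\mathbb I_{\mathcal T}.\tag{7.5}$$

Then $f\le Cgz$, and for large $n$ the measure $\nu$ is carried by $\{S\ge x\}$.

Lemma 2.3 applies to $S$ under $\mathbb P_\theta$, where its mean is $x$. Indeed, the tilted marginal converges in total variation to a law with the same support as $F$, which gives the condition on characteristic functions. Taking $\varphi(r)=b(r)e^{-r}$, we find that the mass of $\nu$ is

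$$u=(1-2\varepsilon)g\kappa e^{-I}\Big(\int b(r)e^{-r}\ell(dr)+o(1)\Big).\tag{7.6}$$

The integral lies in $[e^{-\varepsilon},1]$, so in particular $u\to0$. The same lemma shows that, for each fixed $C_1$,

$$\mathbb P_0(|S-x|\le C_1/\theta)\le Ce^{-I}/z.\tag{7.7}$$

*Step 2: condition (C1).* We claim that, uniformly,

$$\frac{\nu(A)}{g|A|}\le\begin{cases}1-2\varepsilon+o(1)&\text{for upper orthants},\\ o(1)&\text{for lower orthants}.\end{cases}\tag{7.8}$$

Note that $\nu(A)/|A|=\mathbb E_0(f\mid A)$, and that the coordinates are independent given $A$. Conditioning on a lower orthant makes $S$ stochastically smaller. The left side of (7.8) is then at most $Cz\,\mathbb P_0(S\ge x)\le Cze^{-I}\to0$.

For upper orthants it suffices to treat an arbitrary sequence $A=\prod_k(t_k,1]$, and we may pass to further subsequences. Let $\mu_A$ and $v_A$ be the mean and variance of $S$ given $A$. By (7.5), the claim follows whenever Lemma 2.3 applies given $A$ and $v_A\sim V$.

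Suppose $\theta_0=0$. If $\mu_A\ge3x$, then $f>0$ requires $S\le x+\varepsilon/\theta\le\mu_A-x$. Hoeffding's inequality bounds the left side of (7.8) by $Cze^{-cz^2}\to0$.

If instead $\mu_A<3x$, couple $q(U_k)$ with the larger variable $q(t_k+(1-t_k)U_k)$, and call the mean of the latter $\mu_k$. Their second moments differ by at most $2\Delta\mu_k$, so their variances differ by at most $3\Delta\mu_k$. Thus $|v_A-n\operatorname{Var}F|\le9\Delta x=o(n)$. By (7.4), $v_A\sim V$, and case (i) of Lemma 2.3 applies.

Suppose $\theta_0>0$. Let $\bar K$ be the average of the distribution functions of the uniform laws on $(t_k,1]$. If $|\bar K(r)-K_\theta(r)|>2n^{-1/4}$ for some $r$, Hoeffding's inequality at that point gives $\mathbb P_0(\mathcal T\mid A)\le e^{-2\sqrt n}$. The left side of (7.8) then tends to zero.

We may therefore assume that $\bar K\to K_{\theta_0}$. We may also assume that the empirical law of $t_1,\dots,t_n$ converges weakly to the law of some $\zeta\in[0,1]$. Then $\zeta+(1-\zeta)U$ has distribution function $K_{\theta_0}$, where $U$ is uniform and independent of $\zeta$. As in Khinchine's representation of unimodal laws, this determines the law of $\zeta$, because

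$$\mathbb E(1-\zeta)^j=(j+1)\int(1-r)^j\,dK_{\theta_0}(r),\qquad j\ge1.$$

Now take $U_1$ with distribution function $K_{\theta_0}$, and put $\tau=q(U_1)-\xi/\theta_0$. By the computation in Lemma 2.2, $U_1$ is uniform on $(F(\tau),1]$ given $\tau$. Hence $\zeta$ has the law of $F(\tau)$.

The function $t\mapsto\operatorname{Var}q(t+(1-t)U)$ is continuous on $[0,1]$. So $v_A/n\to\mathbb E\operatorname{Var}(q(U_1)\mid\tau)$. This is also the limit of $V/n$, since the law of $\tau_k$ is continuous in total variation as a function of $\theta>0$. Thus $v_A\sim V$.

It remains to check the characteristic functions. On a compact set as in case (ii) or (iii), the characteristic function of $F$ has modulus at most $1-3\eta$ for some $\eta>0$. Since $\mathbb P(\zeta=0)>0$, at least $cn$ indices have $t_k<\eta$ when $n$ is large. For each of them, the conditional characteristic function of $q(U_k)$ is within $2\eta$ of that of $F$. So that of $S$ has modulus at most $(1-\eta)^{cn}$ on the compact set. This proves (7.8), and hence (C1) for large $n$.

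*Step 3: conditions (C2) and (C3).* Changing one coordinate changes $f$ by at most $Cgz\theta$. A mixed second difference of $f$ in two coordinates is at most $Cgz\theta^2$ in absolute value. If $\theta_0=0$, these bounds follow from the smoothness of $b$. If $\theta_0>0$, they follow from $f\le Cgz$. Both differences vanish unless $|S-x|\le C/\theta$ at all points involved.

By (7.7), it follows that $|f_k-u|\le C\theta ge^{-I}$. So (C2) holds with

$$\gamma=Czge^{-I}=o(z).$$

Suppose $g\to\infty$. When $zge^{-I}\le1$, we have $\gamma\le C$. Otherwise $\log g\ge I-\log z\ge cz^2$. In both cases $\gamma^2=o(\log g)$, which is the first alternative in (C3).

Suppose $g$ is bounded. Then $\gamma\to0$, and we must prove (2.2). Let $\mathsf U$ and $\mathsf U_k$ be the uniform laws on $[0,1]$ and $A_k$, and put $\rho_k=\mathsf U_k-\mathsf U$. This signed measure has mass zero and total variation norm $2d_k$.

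Expand $\bigotimes_k(\mathsf U+\rho_k)$ and integrate $f$. The terms with at most one factor $\rho_k$ give $u+\sum_k(\nu_k(A_k)/|A_k|-u)$. Group the remaining terms by the two largest indices $i<j$ carrying such a factor. The group $(i,j)$ is the product measure with $\rho_i,\rho_j$ in positions $i,j$, with $\mathsf U_k$ in positions $k<i$, and with $\mathsf U$ elsewhere.

In the integral against this measure we may replace $f$ by its mixed difference in positions $i,j$ relative to a fixed point, because $\rho_i$ and $\rho_j$ have mass zero. That difference vanishes unless $\sum_{k\ne i,j}q(U_k)\ge x-C/\theta$. When $w\le W$, this sum of independent variables has mean at most $2\Delta D=O(\sqrt n)$ by (2.1). By Hoeffding's inequality, the event has probability at most $e^{-cz^2}$. The groups together contribute at most

$$Cz\theta^2e^{-cz^2}\sum_{i<j}d_id_j=Cz^3e^{-cz^2}w=o(1)w.$$

This proves (2.2).

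*Step 4: completion.* Lemma 2.5 gives $Q\ge\nu$ with uniform marginals and $Q(A)\le g|A|$ for all orthants. Under $Q$, the law of $(q(U_1),\dots,q(U_n))$ belongs to $\mathcal W_n(F,g)$, and $Q(S\ge x)\ge u$. Use (7.6) and let $\varepsilon\downarrow0$. This proves (3.5).

For (3.6), the upper bound follows from Theorem 3.1. For the lower bound, repeat Steps 1–3 for the reflected law at the level $x'$, and map the resulting measure by $(U_k)\mapsto(1-U_k)$. This gives a measure $\check\nu$ carried by $\{S\le-x'\}$. It satisfies (7.8) with upper and lower orthants exchanged, so $\nu+\check\nu$ satisfies (C1). Conditions (C2) and (C3) are preserved under addition. Apply Lemma 2.5 to $\nu+\check\nu$ and conclude as before. ∎

**7.7. Proofs of Remarks 3.1 and 3.2.** For $|r|\le1$ we have $e^r\le1+r+|r|^p$. Hence $\Lambda(\lambda)\le\lambda^pA_p$ for $0<\lambda\le1/\Delta$. In the range of Remark 3.1, the number $\lambda=(x/(peA_p))^{1/(p-1)}$ is at most $1/(2\Delta)$, so

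$$I(x)\ge\lambda x-e\lambda^pA_p=C_p(x^p/(eA_p))^{1/(p-1)}.$$

The same holds for $\check I$, and (1.4) follows.

For the counterexample, take $n=g=1$ and $x=1/2$, and let $T_1+\alpha$ be Bernoulli with parameter $\alpha<1/2$. Then $A_p\le2\alpha$, and (1.4) would give $\alpha\le2\exp(-c\alpha^{-1/(p-1)})$. This fails for small $\alpha$.

In Remark 3.2, let $y$ have $r$ successes. If $r<j$, then $G(\lambda,y)=0$. If $r\ge j$, then $G(\cdot,y)$ is the distribution function of the $j$th smallest of $r$ independent standard exponential variables. This order statistic is a sum of independent exponential variables with rates $r,\dots,r-j+1$. As $\lambda_1\downarrow0$ and $\lambda_2\uparrow\infty$, (7.2) therefore tends to

$$\prod_{i=0}^{j-1}\frac{r-i}{l-i}=\binom rj\Big/\binom lj$$

in both cases. Taking expectations gives the formula for $B$. With $a=l/n$, we have $\operatorname{Var}X_k=a(1-a)$ and $\mathbb P(\tau_k<-\alpha)=(1-a)/(1-\alpha)$. So $\mathbb E\operatorname{Var}(X_k\mid\tau_k)=\alpha(1-a)$, and $\kappa^2=\alpha/a$. ∎

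**7.8. Proof of Theorem 4.1.** Discard the zero weights and write $P_k=P_{n,k}(t)$. The remaining $T_k$ are WOD with coefficient $g(n)$. If $\Lambda_F$ is the cumulant generating function of $F$, then $\theta$ solves

$$\sum_kP_k\Lambda_F'(\theta P_k)=\epsilon-\beta_n.$$

Since $\Lambda_F'(s)\le Cs$ and $\sum_kP_k^2\le C/N$, we get $\theta\ge cN$. The weights below $\eta/N$ have total at most $\eta$, so the left side is at least $(1-\eta)\Lambda_F'(\theta\eta/N)$. Choosing $\eta>0$ with $(1-\eta)r_F>\epsilon$ gives $\theta\le CN$.

Hence $\sigma^2\asymp\sum_kP_k^2\asymp1/N$, while $|T_k|\le C/N$. Theorems 3.1 and 3.2 apply and give the two inequalities, with $\kappa_n\le(1+\theta^2\sigma^2/N)^{-1/2}\le1-c$.

Finally, $\Lambda(\lambda)\le C\lambda^2/N$ for all real $\lambda$. For each fixed deviation, both tails are thus at most $g(n)e^{-cN}$ for large $n$. These bounds are summable when $\log(ng(n))=o(N)$, and the Borel–Cantelli lemma applies. ∎

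**7.9. Proof of Theorem 5.1.** Continuity of $R$ at $t$ and $N/n\to0$ give $\beta_n\to0$. The event in question says that the $N$ selected errors have sum at least $N(\epsilon-\beta_n)$. Their joint law belongs to $\mathcal W_N(F,g(n))$. Every law in this class occurs, since the other errors can be chosen independently.

Every subsequence has a further subsequence along which $N$ increases strictly. Apply Theorem 3.3 along it. Here $I(N(\epsilon-\beta_n))=NJ(\epsilon-\beta_n)$, and $\kappa_F(\epsilon-\beta_n)\to\kappa_F(\epsilon)$ by the continuity in $\lambda$ of the laws in Lemma 2.2. ∎

## REFERENCES

[1] R. R. Bahadur and R. Ranga Rao, *On deviations of the sample mean*, Ann. Math. Statist. 31 (1960), 1015–1027.

[2] L. Breiman, *Probability*, Addison-Wesley, Reading, MA, 1968.

[3] L. Chen, K. Wang, M. Gao and Y. Dong, *Probability inequalities for sums of WUOD random variables and their applications*, J. Math. Inequal. 13 (2019).

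[4] W. Chen, Y. Wang and D. Cheng, *An inequality of widely dependent random variables and its applications*, Lith. Math. J. 56 (2016), 16–31.

[5] O. E. Cherifi, K. Abdelhak, S. Benaissa and B. Mechab, *A new probability-type inequality for partial sums of widely orthant dependent random variables and its application to non-parametric regression models*, Probab. Math. Statist. 45 (2025), 227–245.

[6] Z. Cui and Y. Wang, *Precise large deviations of sums of widely dependent random variables and its applications*, arXiv:2106.06188 (2021).

[7] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab. 18 (1990), 1269–1283.

[8] M. D. McKay, R. J. Beckman and W. J. Conover, *A comparison of three methods for selecting values of input variables in the analysis of output from a computer code*, Technometrics 21 (1979), 239–245.

[9] I. Pinelis, *On the Bennett–Hoeffding inequality*, Ann. Inst. H. Poincaré Probab. Statist. 50 (2014), 15–27.

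[10] L. Rüschendorf, *Inequalities for the expectation of Δ-monotone functions*, Z. Wahrsch. Verw. Gebiete 54 (1980), 341–349.

[11] J. P. Schmidt, A. Siegel and A. Srinivasan, *Chernoff–Hoeffding bounds for applications with limited independence*, SIAM J. Discrete Math. 8 (1995), 223–250.

[12] A. Shen, *Bernstein-type inequality for widely dependent sequence and its application to nonparametric regression models*, Abstr. Appl. Anal. 2013, art. 862602, 9 pp.

[13] M. Talagrand, *The missing factor in Hoeffding's inequalities*, Ann. Inst. H. Poincaré Probab. Statist. 31 (1995), 689–702.

[14] K. Wang, Y. Wang and Q. Gao, *Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate*, Methodol. Comput. Appl. Probab. 15 (2013), 109–124.
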